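\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\def\FF{\mathbb F}\def\RR{\mathbb R}\def\NN{\mathcal N}\def\WW{\mathcal W}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\G{\mathbf G}\def\I{\mathbf I}
\def\M{\mathbf M}\def\Pg{\mathbf P}\def\U{\mathbf U}\def\V{\mathbf V}\def\W{\mathbf W}
\def\Y{\mathbf Y}\def\Z{\mathbf Z}\def\Mh{\widehat{\mathbf M}}\def\Lam{\boldsymbol\Lambda}
\def\e{\mathbf e}\def\f{\mathbf f}\def\g{\mathbf g}\def\p{\mathbf p}\def\q{\mathbf q}
\def\s{\mathbf s}\def\tg{\mathbf t}\def\ug{\mathbf u}\def\vg{\mathbf v}\def\w{\mathbf w}
\def\y{\mathbf y}\def\z{\mathbf z}\def\xig{\boldsymbol\xi}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Robust covariance matrix estimates\\ with an exact Wishart distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
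\maketitle

\begin{abstract}
Robust covariance estimators are commonly treated as Wishart matrices with a reduced number of degrees of freedom, on the strength of limit theorems or simulations. This paper shows that robustness is compatible with an \emph{exact} Wishart law, and that the price is one degree of freedom per outlier. For every dimension $m$ and every $N\ge 2k+m$, with real or complex data, there is an affine equivariant estimator which resists $k$ arbitrary outliers and which, on $N$ Gaussian samples, has exactly the law of the sample covariance matrix of $N-k$ samples. No estimator resisting $k$ outliers is Wishart with more degrees of freedom. With a small fraction $\varepsilon=k/N$ of outliers, the error is of order $\sqrt{m/N}+\varepsilon\log(1/\varepsilon)$, which is optimal among estimators with this law. An explicit randomized algorithm also reaches $N-k$ degrees of freedom, using $k$ eigenvector computations. The existence theorem extends to an unknown mean. The finite-sample Gaussian theory of adaptive detection and direction finding thus applies, unchanged, to estimators with the highest breakdown point that equivariance allows.
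\end{abstract}

\section{Introduction}
The finite-sample theory of adaptive processing rests on the Wishart law of the Sample Covariance Matrix (SCM) of Gaussian data. Detection thresholds and signal-to-noise losses are computed from it \cite{RMB,Kraut}. One corrupted snapshot can ruin the SCM, however, and replacing it by a robust estimator forfeits this law. Mahot, Pascal, Forster and Ovarlez \cite{Mahot}, extending Tyler \cite{Tyler} to complex data, showed that the law is recovered in the limit. In fixed dimension, a smooth scale-invariant function of an $M$-estimator built on $N\to\infty$ samples behaves like the same function of a Wishart matrix with $N/\sigma_1$ degrees of freedom, for an explicit $\sigma_1$. Robustness then costs only some extra data. This approximation has since been refined \cite{Draskovic} and has high-dimensional counterparts \cite{Couillet,Zhang}. High-breakdown estimators such as the Minimum Covariance Determinant (MCD) \cite{Rousseeuw} are handled in the same spirit, by fitting a Wishart or Hotelling law \cite{Hardin,Willems}, and recent work still calibrates them by simulation \cite{Cerioli}. The idea goes back at least to the trimmed $t$ statistic \cite{Tukey}.

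Exact results are scarce. The closest one concerns complex data in dimension one, where a Winsorized sum of powers is exactly Gamma distributed \cite{Epstein}. This fact is used in censored mean-level radar detection \cite{Ritcey}, and it relies on the lack of memory of the exponential law. In regression, Chen and Bien \cite{ChenBien} obtain exact inference after outlier removal by replacing the usual reference laws with truncated, data-dependent ones. We know of no outlier-resistant estimator that is exactly Wishart in a dimension $m\ge2$.

The purpose of this paper is to show that such estimators always exist and to find their cost. Discarding $k$ samples chosen in advance gives a Wishart matrix with $N-k$ degrees of freedom, but no protection. Discarding the $k$ most suspicious samples gives protection, but the wrong law. We prove that both can be had together, and that $N-k$ cannot be improved. The principle of \cite{Mahot}, that a robust estimator with a few more data performs like the SCM, becomes an identity of distributions for Gaussian data. It holds for finite samples, in every dimension, and for all statistics and events, however rare. The main step is to show that the selection bias of a trimming rule can be cancelled by moving some logarithmic eigenvalues by an amount that is bounded \emph{uniformly over all data sets}.

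Section \ref{sec:back} gives the background, and Section \ref{sec:known} recalls two known distributions. Section \ref{sec:main} contains the results, Section \ref{sec:appl} applies them, and Section \ref{sec:concl} concludes.

Vectors and matrices are written in bold. The field $\FF$ is $\RR$, with $\beta=1$, or $\mathbb C$, with $\beta=2$. The conjugate transpose is $^H$, and ``unitary'' means orthogonal when $\FF=\RR$. We write $\preceq$ for the positive semidefinite order, $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, and $\Phi$ for the standard normal distribution function. In a metric space, $A^r$ is the set of points at distance at most $r$ from $A$. The letters $c,C$ denote positive universal constants which may change from line to line.

\section{Background}\label{sec:back}

\subsection{Wishart distribution}
A sample is a matrix $\Z=(\z_1,\dots,\z_N)\in\FF^{m\times N}$. It is \emph{Gaussian} if its columns are independent with law $\NN(\mathbf 0,\Lam)$, where $\Lam\succ0$; this law is circular in the complex case. For $I\subset[N]$ put
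\[
\W_I=\sum_{i\in I}\z_i\z_i^H,\qquad \W=\Z\Z^H .
\]
The Wishart law $\WW(n,\Lam)$ is the law of $\W_{[n]}$ for Gaussian data. Its density is defined for every real $n>m-1$, and depends on $\Lam$ through the factor
\begin{equation}\label{eq:wish}
(\det\Lam)^{-\beta n/2}\exp\big(-\tfrac\beta2\tr\Lam^{-1}\M\big).
\end{equation}
If $\Lam=\I$ and $N\ge m$, the matrix $\V=\W^{-1/2}\Z$ is independent of $\W$ and is uniform among matrices with orthonormal rows \cite{James,Muirhead}. Our estimators are left unnormalized: if $\Mh\sim\WW(n,\Lam)$, the estimate of $\Lam$ is $\Mh/n$.

\subsection{Equivariance and breakdown}
An estimator is \emph{affine equivariant} if $\Mh(\A\Z)=\A\Mh(\Z)\A^H$ for every invertible $\A$. Errors are measured by
\[
d(\A,\B)=\min\{r\ge0:\ e^{-r}\B\preceq\A\preceq e^r\B\},
\]
with $d=\infty$ if either matrix is singular. On the cone of positive definite matrices, $d$ is a congruence-invariant metric with compact balls.

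A sample is in \emph{general position} if any $m$ of its columns are linearly independent. A \emph{$k$-corruption} of $\Z$ is a sample $\Z'$ which differs from $\Z$ in at most $k$ columns. An estimator \emph{resists $k$ outliers} if, for each $\Z$ in general position, its values on all $k$-corruptions lie in a compact subset of the positive definite cone. Equivalently, its breakdown point \cite{Donoho} is at least $(k+1)/N$. For a randomized estimator, we require the laws of these values to form a tight family in that cone.

\subsection{Probabilistic tools}
Three published results are used.
\begin{itemize}
\item \emph{Strassen's theorem} \cite{Strassen}. Let $\mu,\nu$ be probability measures on a complete separable metric space. If $\nu(A)\le\mu(A^r)$ for all closed $A$, there is a coupling of $\nu$ and $\mu$ whose two components are almost surely within distance $r$.
\item \emph{Gaussian isoperimetry} \cite{Bakry,Caffarelli}. Let $\gamma$ be a probability measure with density $e^{-U}$ on an open convex subset of $\RR^p$, where $\nabla^2U\succeq a\I$ and $a>0$. For the Euclidean distance,
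\begin{equation}\label{eq:iso}
\gamma(A^\delta)\ge\Phi\big(\Phi^{-1}(\gamma(A))+\delta\sqrt a\big).
\end{equation}
\item \emph{Gaussian matrices} \cite[Thm.~4.6.1]{Vershynin}. If $\Y$ is an $m\times j$ standard Gaussian matrix, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:gauss}
\|\Y\Y^H-j\I\|\le C\big(\sqrt{j(m+t)}+m+t\big).
\end{equation}
The complex case follows by stacking real and imaginary parts.
\end{itemize}

\section{Known properties of censored samples}\label{sec:known}
From now on $k\ge1$, $n=N-k$ and $L=\binom Nk$.

\subsection{The scalar complex case}
Let $m=1$ and $\FF=\mathbb C$, and let $x_1\le\dots\le x_N$ be the ordered values of $|z_i|^2$, with $x_0=0$. For Gaussian data the spacings $(N-i+1)(x_i-x_{i-1})$ are independent exponential variables with mean $\Lambda$. Adding the first $n$ of them gives \cite{Epstein}
\begin{equation}\label{eq:ES}
x_1+\dots+x_n+kx_n\sim\WW(n,\Lambda).
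\end{equation}
This statistic resists $k$ outliers when $N\ge2k+1$.

\subsection{Eigenvalues of a fixed subsample}
For $\M,\W\succ0$, let $\xig(\M,\W)$ list the logarithms of the eigenvalues of $\M^{-1}\W$ in decreasing order. By the min-max principle,
\begin{equation}\label{eq:lip}
\|\xig(\M,\W)-\xig(\M',\W)\|_\infty\le d(\M,\M').
\end{equation}
Suppose $n\ge m$ and set
\[
p=\min(m,k),\qquad a=\tfrac\beta2(n-m+1),\qquad b=\tfrac\beta2(|k-m|+1).
\]
For Gaussian data, $\xig(\W_{[n]},\W)$ almost surely satisfies
\begin{equation}\label{eq:chamber}
\xi_1>\dots>\xi_p>0,\qquad \xi_i=0\ \text{ for } i>p .
\end{equation}
We view it as a point of $\RR^p$ and call its law $\mu$. The variables $t_i=e^{-\xi_i}$, $i\le p$, have density proportional to \cite{James,Muirhead}
\begin{equation}\label{eq:jacobi}
\prod_i t_i^{a-1}(1-t_i)^{b-1}\prod_{i<j}|t_i-t_j|^\beta .
\end{equation}

\section{Main results}\label{sec:main}

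\subsection{An exactly Wishart robust estimator}
For a set $I$ of $n$ indices, let
\[
\phi(I)=\max\{d(\W_J,\W_I):\ J\subset I,\ |J|=n-k\}.
\]
This affine invariant quantity depends only on the columns in $I$. It is finite if they are in general position and $N\ge2k+m$. Let $\rho$ be the smallest number such that $P(\phi([n])\le\rho)\ge3/4$ for Gaussian data.

\begin{Thm}\label{thm:main}
Let $N\ge2k+m$. There is a non-randomized, affine equivariant estimator $\Mh$, invariant under permutations of the sample, with the following properties.
\begin{itemize}
\item[(a)] For Gaussian data with any covariance $\Lam$,
\[
\Mh\sim\WW(N-k,\Lam).
\]
\item[(b)] For every sample and every set $I$ of $n$ indices,
\begin{equation}\label{eq:det}
d(\Mh,\W_I)\le\phi(I)+3\rho+C\,\frac{k\log(eN/k)}{n-m+1}.
\end{equation}
In particular, $\Mh$ resists $k$ outliers.
\end{itemize}
Both the degrees of freedom and the range of $k$ are optimal.
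\begin{itemize}
\item[(c)] Suppose that an estimator, possibly randomized and not equivariant, resists $k$ outliers and has law $\WW(n',\Lam)$ for every $\Lam$, where $n'>m-1$. Then $n'\le N-k$. For $m\ge2$, this remains true if both hypotheses are assumed only after dividing the matrices by their trace.
\item[(d)] If $m\le N<2k+m$, no affine equivariant estimator resists $k$ outliers.
\end{itemize}
\end{Thm}

\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Notations}
We start from a trimming rule modelled on the resilience criterion of \cite{Steinhardt}. Among the sets $I$ of size $n$ that minimize $\phi$, keep those that minimize $\det\W_I$. Let $\M_0$ be the average of the corresponding $\W_I$. If every $\phi(I)$ is infinite, put $\Mh=\M_0=\W$ instead. Then $\M_0$ is affine equivariant and permutation invariant. For Gaussian data the determinants are almost surely distinct, so $\M_0$ is one of the $\W_I$.

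Any two sets $I,I'$ of size $n$ contain a common set $J$ of size $n-k$. Hence, if $\phi(I)<\infty$,
\[
\W_I\preceq e^{\phi(I)}\W_J\preceq e^{\phi(I)}\W_{I'} .
\]
It follows that $d(\W_I,\W_{I'})\le\max\{\phi(I),\phi(I')\}$. Taking for $I'$ the minimizers and averaging, we get
\begin{equation}\label{eq:base}
d(\M_0,\W_I)\le\phi(I)\qquad\text{for all } I .
\end{equation}
Let $\nu$ be the law on $\RR^p$ of $\xig(\M_0,\W)$ for Gaussian data. We shall carry $\nu$ onto $\mu$ without moving any point far.

\subsubsection{Two intermediate results}
\begin{Lem}\label{lem:transport}
Let $\mu,\nu$ be probability measures on a complete separable metric space, with $\mu$ atomless. Let $L\ge2$ and $r,\rho\ge0$, and suppose that every closed set $A$ satisfies
\begin{align}
\nu(A)&\le L\mu(A),\tag{H1}\\
\nu(A^\rho)&\ge\tfrac34\mu(A),\tag{H2}\\
\mu(A^r)&\ge\min\{\tfrac34,L\mu(A)\}.\tag{H3}
\end{align}
Then, for every $R>r+\rho$, there is a Borel map $\tau$ which sends $\nu$ to $\mu$ and moves every point by at most $R$.
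\end{Lem}

\begin{IEEEproof}
Fix $R'\in(r+\rho,R)$ and a closed set $A$. We claim that $\nu(A)\le\mu(A^{R'})$. If $\nu(A)\le1/2$, this follows from (H3) and (H1). Otherwise, let $B$ be the set of points at distance at least $R'$ from $A$. The set $(B^r)^\rho$ does not meet $A$, so (H2) and (H3) give
\[
\tfrac12>1-\nu(A)\ge\tfrac34\min\{\tfrac34,L\mu(B)\}.
\]
Since $9/16>1/2$, the minimum is $L\mu(B)$. Thus $\nu(A)\le1-\mu(B)\le\mu(A^{R'})$, as claimed.

Strassen's theorem gives a coupling within distance $R'$. Partition the space into countably many Borel cells of diameter at most $R-R'$. For a cell $Q$, let $\mu_Q$ be the part of $\mu$ coupled with $Q$. It has mass $\nu(Q)$ and is carried by $Q^{R'}$. By (H1), $\nu$ is atomless, so some Borel map from $Q$ into $Q^{R'}$ sends $\nu|_Q$ to $\mu_Q$. Together these maps define $\tau$.
\end{IEEEproof}

\begin{Lem}\label{lem:iso}
Equip $\RR^p$ with the sup norm and let $\ell=\log(2L)$. The law $\mu$ defined by \eqref{eq:jacobi} satisfies (H3) with $r=2\rho+36(p+\ell)/a$.
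\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:iso}.
\end{IEEEproof}

\subsubsection{Construction of the estimator}
By equivariance we may take $\Lam=\I$. Almost surely $\M_0$ is one of the $L$ matrices $\W_I$, and each $\xig(\W_I,\W)$ has law $\mu$. This gives (H1).

The variable $\phi([n])$ is a function of $\W_{[n]}^{-1/2}(\z_1,\dots,\z_n)$. It is therefore independent of $(\W_{[n]},\z_{n+1},\dots,\z_N)$, and hence of $\xig(\W_{[n]},\W)$. So the event
\[
\{\xig(\W_{[n]},\W)\in A,\ \phi([n])\le\rho\}
\]
has probability at least $\frac34\mu(A)$. On this event $\xig(\M_0,\W)\in A^\rho$, by \eqref{eq:lip} and \eqref{eq:base}. This gives (H2).

The two lemmas now provide a map $\tau$ with $R=3\rho+37(p+\ell)/a$. Given any sample for which some $\phi(I)$ is finite, let $\xig=\xig(\M_0,\W)$ and choose $\B$ such that
\[
\W=\B\B^H,\qquad \M_0=\B\diag(e^{-\xig})\B^H .
\]
If $\xig$ satisfies \eqref{eq:chamber}, pad $\tau(\xig)$ with $m-p$ zeros and set
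\begin{equation}\label{eq:def}
\Mh=\B\diag(e^{-\tau(\xig)})\B^H .
\end{equation}
Otherwise set $\Mh=\M_0$. Under \eqref{eq:chamber}, $\B$ is unique up to phases on its first $p$ columns and a unitary transformation of the others. Thus \eqref{eq:def} is well defined, equivariant and permutation invariant.

We have $d(\Mh,\M_0)\le R$. Since $p+\ell\le3k\log(eN/k)$, inequality \eqref{eq:base} gives \eqref{eq:det}. For a $k$-corruption of a sample in general position, apply \eqref{eq:det} to a set $I$ of unchanged columns. Then $\Mh$ lies in one of finitely many fixed $d$-balls, which proves (b).

For (a), write $\Z=\W^{1/2}\V$. By equivariance,
\[
\Mh(\Z)=\W^{1/2}\Mh(\V)\W^{1/2},\qquad \W_{[n]}(\Z)=\W^{1/2}\W_{[n]}(\V)\W^{1/2}.
\]
For unitary $\U$, the matrix $\U\V$ has the law of $\V$. The laws of $\Mh(\V)$ and $\W_{[n]}(\V)$ are therefore invariant under unitary conjugation, and are determined by the laws of their eigenvalues. These agree because $\tau$ sends $\nu$ to $\mu$. As $\V$ is independent of $\W$, the pairs $(\Mh,\W)$ and $(\W_{[n]},\W)$ have the same law.

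\subsubsection{End of proof of Theorem \ref{thm:main}}
Part (c) compares small-ball probabilities. A related link between tails and breakdown appears in \cite{He}. For $\sigma\ge1$, let $P_\sigma$ be the law of a Gaussian sample with covariance $\Lam_\sigma=\diag(\sigma^2,1,\dots,1)$. For $|I|=n$, let $Q_{I,\sigma}$ be the law under which the columns in $I$ have covariance $\I$ instead. Then
\begin{equation}\label{eq:lr}
\frac{dP_\sigma}{dQ_{I,\sigma}}=\sigma^{-\beta n}\exp\big(\tfrac\beta2(1-\sigma^{-2})(\W_I)_{11}\big)\ge\sigma^{-\beta n}.
\end{equation}
Take $I=[n]$, and let $\mathcal K_j$ be the $d$-ball of radius $j$ about $\I$. By resistance,
\[
\inf_{\sigma\in\{1,2,\dots\}}Q_{I,\sigma}(\Mh\in\mathcal K_j\mid\z_1,\dots,\z_n)\longrightarrow1
\]
almost surely as $j\to\infty$. Hence some compact set $\mathcal K$ satisfies $Q_{I,\sigma}(\Mh\in\mathcal K)\ge1/2$ for all integers $\sigma\ge1$. By \eqref{eq:lr}, $P_\sigma(\Mh\in\mathcal K)\ge\sigma^{-\beta n}/2$. By \eqref{eq:wish}, this probability is $O(\sigma^{-\beta n'})$. Letting $\sigma\to\infty$ gives $n'\le n$.

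The same lower bound holds for the trace-normalized estimator. Integrating out the scale shows that the normalized Wishart law for $\Lam_\sigma$ has density
\[
\sigma^{-\beta n'}(\tr\Lam_\sigma^{-1}\M)^{-\beta mn'/2}\le\sigma^{-\beta n'}M_{22}^{-\beta mn'/2}
\]
with respect to the one for $\I$. This is again $O(\sigma^{-\beta n'})$ on compact sets, and (c) follows.

Part (d) is the argument of Davies \cite{Davies}. Take $\Z$ in general position. Let $\A_t$ have determinant $t$ and fix $m-1$ of its columns. Split the other columns into two groups of size at most $k$, and let $\Z_t$ be obtained by applying $\A_t$ to the first group. Both $\Z_t$ and $\A_t^{-1}\Z_t$ are $k$-corruptions of $\Z$. The determinants of the two estimates have ratio $t^2$, which contradicts resistance as $t\to\infty$.\hfill$\blacksquare$

\medskip
The same correction applies to the MCD. A matrix $\M_0$ of minimal determinant among the $\W_{I'}$ satisfies $\M_0\succeq e^{-\phi(I)}\W_I$ and $\det\M_0\le\det\W_I$. So \eqref{eq:base} holds with $m\phi$ in place of $\phi$, and the proof goes through with $m\rho$ in place of $\rho$.

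\subsection{Accuracy under contamination}
Resistance only says that the error stays finite. The next theorem gives its exact order.

\begin{Thm}\label{thm:rate}
Let $t\ge3$, $m+k+t\le cN$ and $\varepsilon=k/N$, and let $\Z$ be Gaussian with covariance $\Lam$.
\begin{itemize}
\item[(a)] With probability at least $1-4e^{-t}$, the estimator of Theorem \ref{thm:main} satisfies, for all $k$-corruptions $\Z'$ of $\Z$ at once,
\begin{align}
d\big(\Mh(\Z')/n,\ \Z\Z^H/N\big)&\le C\Big(\frac{m+t}N+\varepsilon\log\frac1\varepsilon\Big),\label{eq:track}\\
d\big(\Mh(\Z')/n,\ \Lam\big)&\le C\Big(\sqrt{\frac{m+t}N}+\varepsilon\log\frac1\varepsilon\Big).\label{eq:rate}
\end{align}
\item[(b)] Let $\Mh$ be any estimator, possibly randomized, whose law for Gaussian data is $\WW(N-k,\Lam)$ for every $\Lam$. Suppose that, when $\Lam=\I$, we have $P(d(\Mh(\Z')/n,\I)\le\delta)\ge3/4$ for every rule producing a $k$-corruption $\Z'$ of $\Z$. Then
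\[
\delta\ge c\Big(\sqrt{\frac mN}+\varepsilon\log\frac1\varepsilon\Big).
\]
\end{itemize}
\end{Thm}

Without any constraint on the law, the minimax rate in Huber's contamination model is $\sqrt{m/N}+\varepsilon$ \cite{CGR}. The logarithm is thus the cost of being exactly Wishart with the largest possible number of degrees of freedom.

\begin{IEEEproof}
(a) Take $\Lam=\I$, and let $\Delta_t$ be the quantity in parentheses on the right of \eqref{eq:track}. Apply \eqref{eq:gauss} to $\Z$. Apply it also to each set $S$ of $2k$ columns, with $t$ replaced by $t+2k\log(eN/k)$. For small $c$, with probability at least $1-4e^{-t}$, this gives $\W\succeq N\I/2$ and $\W_S\preceq C\Delta_t\W$ for all such $S$, with $C\Delta_t\le1/2$. On the same event,
\begin{equation}\label{eq:stable}
d(\W/N,\Lam)\le C\sqrt{(m+t)/N},\qquad \max_{|J|\ge N-2k}d(\W_J,\W)\le C\Delta_t .
\end{equation}
In particular $\phi(I)\le C\Delta_t$ for all $I$, and the case $t=3$ gives $\rho\le C\Delta_3$. Now apply \eqref{eq:det} to $\Z'$, with $I$ a set of unchanged columns. Together with \eqref{eq:stable} and $\log(N/n)\le2\varepsilon$, this proves both bounds.

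(b) The law $Q_{I,\sigma}$ is that of a $k$-corruption of a standard Gaussian sample. Let $E_I$ be the event that the $n$ smallest moduli in the first row occur at the indices in $I$. These $L$ events are disjoint, and $Q_{I,\sigma}(E_I)\to1$ as $\sigma\to\infty$. By Chebyshev's inequality, $Q_{I,\sigma}((\W_I)_{11}<n-3\sqrt n)\le2/9$. For large $\sigma$, the event
\[
E_I\cap\{(\W_I)_{11}\ge n-3\sqrt n\}\cap\{\widehat M_{11}\le ne^\delta\}
\]
therefore has $Q_{I,\sigma}$-probability at least $1/2$. Using \eqref{eq:lr} and summing over $I$,
\[
\liminf_{\sigma\to\infty}\sigma^{\beta n}P_\sigma(\widehat M_{11}\le ne^\delta)\ge\tfrac L2\,e^{\beta(n-3\sqrt n)/2}.
\]
Under $P_\sigma$, the variable $\beta\widehat M_{11}/(2\sigma^2)$ is Gamma with shape $\kappa=\beta n/2$. Hence
\[
\sigma^{\beta n}P_\sigma(\widehat M_{11}\le ne^\delta)\le\frac{(\kappa e^\delta)^\kappa}{\Gamma(\kappa+1)}\le e^{\kappa(1+\delta)} .
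\]
Comparing the two bounds gives
\begin{equation}\label{eq:low}
\delta+\frac3{\sqrt n}\ge\frac2{\beta n}\log\frac L2\ge c\,\varepsilon\log\frac1\varepsilon .
\end{equation}
Next take $\Z'=\Z$, so that $\Mh\sim\WW(n,\I)$. If $m=1$, the density of $\Mh/n$ is at most $C\sqrt n$. If $m\ge2$, the sum $\sum_{i\ge2}|\widehat M_{i1}|^2$ has the law of $\widehat M_{11}\|\g\|^2$, where $\g$ is an independent standard Gaussian vector of $\FF^{m-1}$. In both cases $\|\Mh/n-\I\|\ge c\sqrt{m/n}$ with probability at least $1/2$. So $\delta\ge c\sqrt{m/n}$. This also bounds the term $3/\sqrt n$ in \eqref{eq:low} by $C\delta$, which completes the proof.
\end{IEEEproof}

\subsection{An explicit algorithm}
The estimator \eqref{eq:def} involves a search over subsets and a map $\tau$ that is neither explicit nor claimed to be continuous. We now reach $N-k$ degrees of freedom with an explicit procedure, which is randomized and is not affine equivariant. It deletes points at random according to their energy along the principal direction, as in \cite{Xu}; see also the filters of \cite{DKK}. The new element is a rank-one correction that cancels the bias of each deletion. Linear maps of Gaussian samples are used to obtain a different exact law in \cite{DWH}.

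One step acts on a sample $\Z$ with $j\ge2$ columns.
\begin{enumerate}
\item Compute the largest eigenvalue $\lambda$ of $\Z\Z^H$ and a unit eigenvector $\ug$, chosen as a Borel function of $\Z\Z^H$.
\item Draw an index $i$ with probability $h=|\ug^H\z_i|^2/\lambda$. Put $\omega=\ug^H\z_i/|\ug^H\z_i|$ and $\q=\bar\omega\lambda^{-1/2}(\I-\ug\ug^H)\z_i$.
\item Put $\tilde h=F_0^{-1}(F_1(h))$, where $F_l$ is the distribution function of the $\mathrm{Beta}(\frac\beta2+l,\frac\beta2(j-1))$ law. For complex data this reads
\[
1-\tilde h=(1-h)\big(1+(j-1)h\big)^{1/(j-1)} .
\]
\item Delete column $i$ and multiply the other columns by $\I+\vg\ug^H$, where
\begin{equation}\label{eq:v}
\vg=\bigg(\sqrt{\frac{1-\tilde h}{1-h}}-1\bigg)\ug+\frac{\sqrt h-\sqrt{\tilde h}}{1-h}\,\q .
\end{equation}
\end{enumerate}
If $h=1$ take $\vg=\mathbf 0$, and if $\Z=\mathbf 0$ simply delete a column. \emph{Filtering with a pilot} $\Pg\succ0$ means multiplying the sample by $\Pg^{-1/2}$, running the steps, and multiplying the result by $\Pg^{1/2}$.

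\begin{Thm}\label{thm:algo}
\begin{itemize}
\item[(a)] One step turns a Gaussian sample of size $j$ into an exactly Gaussian sample of size $j-1$ with the same covariance.
\item[(b)] Let $N\ge2k+m$, and let $\widetilde\Z$ be the output of $k$ steps. Then $\Mh=\widetilde\Z\widetilde\Z^H$ resists $k$ outliers, and $\Mh\sim\WW(N-k,\Lam)$ for Gaussian data.
\item[(c)] Let $N$ be even, $\Delta=\sqrt{(m+k)\log N/N}\le c$ and $K=\lceil\sqrt{kN/\log N}\rceil$. Let $\Pg\succ0$ be any estimate computed from the second half of the sample. Filter the first half for $K$ steps with pilot $\Pg$. Then filter the second half for $K$ steps, with the SCM of the filtered first half as pilot (or $\I$ if it is singular). Let $\widetilde\Z$ collect the outputs and put $\Mh=\widetilde\Z\widetilde\Z^H$. For Gaussian data, $\Mh\sim\WW(N-2K,\Lam)$. For any $k$-corruption of Gaussian data, made before the random draws, with probability at least $0.9$,
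\[
d\big(\Mh/(N-2K),\Lam\big)\le4\,d(\Pg,\Lam)+C\Delta .
\]
\end{itemize}
\end{Thm}

Part (c) converts any robust estimator, for instance a polynomial-time one \cite{DKK}, into an exactly Wishart one, using $2K$ further eigenvector computations.

\begin{IEEEproof}
(a) Condition on $\Z\Z^H$. The law of $\Z$ is then invariant under right multiplication by unitary matrices. So the row vector $\y=\lambda^{-1/2}\ug^H\Z$ is uniform on the unit sphere. Let $\pi_\y$ be the conditional law of $\Z$ given $\y$, which is the uniform law on an orbit of the stabilizer of $\y$. Right multiplication by a unitary $\U$ sends $\pi_\y$ to $\pi_{\y\U}$. Given $\y$, the index $i$ is independent of $\Z$. Consequently, if $\U$ is a unitary function of $(\y,i)$ such that $\y\U$ is uniform, then $\Z\U$ has the law of $\Z$.

We build $\U$ in two stages. First move column $i$ to the last position, and keep the names $\Z$ and $\y$. Now $\y$ has density $j|y_j|^2$ with respect to the uniform law. Write
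\[
\y=(\cos\theta\,\g^H,\ \omega\sin\theta),\qquad\|\g\|=1,\quad\sin^2\theta=h,\quad\theta\in[0,\pi/2].
\]
Then $\g,\omega,h$ are independent, $\g$ and $\omega$ are uniform, and $h$ has distribution function $F_1$. For a uniform vector the same would hold with $F_0$. Hence $(\cos\tilde\theta\,\g^H,\ \omega\sin\tilde\theta)$ is uniform, where $\sin^2\tilde\theta=\tilde h$. The second stage produces this vector. It is the rotation, in the plane of $\f_1=\binom{\g}{0}$ and $\f_2=\bar\omega\e_j$, that takes $\f_1$ to
\[
\f_1'=\cos(\theta-\tilde\theta)\f_1+\sin(\theta-\tilde\theta)\f_2 .
\]
The rotated sample is therefore Gaussian.

It remains to identify its first $j-1$ columns. They equal $\Z_-+\Z(\f_1'-\f_1)\g^H$, where $\Z_-$ collects the undeleted columns. We have $\Z\f_2=\sqrt\lambda(\sin\theta\,\ug+\q)$. Since $\ug$ is an eigenvector, we also have $\Z(\cos\theta\,\f_1+\sin\theta\,\f_2)=\Z\y^H=\sqrt\lambda\,\ug$. Hence
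\[
\Z\f_1=\sqrt\lambda\Big(\cos\theta\,\ug-\frac{\sin\theta}{\cos\theta}\q\Big),\qquad
\Z\f_1'=\sqrt\lambda\Big(\cos\tilde\theta\,\ug-\frac{\sin\tilde\theta}{\cos\theta}\q\Big).
\]
As $\g^H=\ug^H\Z_-/(\sqrt\lambda\cos\theta)$, these columns are $(\I+\vg\ug^H)\Z_-$. This proves (a). The computation also shows, for arbitrary data, that $\Z\Z^H$ decreases at each step in the order $\preceq$.

\emph{Size of the correction.} The data are now arbitrary. Since $dF_1(x)=jx\,dF_0(x)$, we have $1-F_0\le1-F_1\le j(1-F_0)$. Since $\beta/2\le1$, the function $(1-F_0(x))(1-x)^{-\beta(j-1)/2}$ is nonincreasing. These two facts give
\[
1\le\frac{1-\tilde h}{1-h}\le1+\eta,\qquad \eta=j^{2/(\beta(j-1))}-1\le C\,\frac{\log j}j .
\]
Thus $0\le h-\tilde h\le\eta(1-h)$. In \eqref{eq:v}, the coefficient of $\ug$ lies in $[0,\eta/2]$. The coefficient of $\q$ is nonnegative and at most $\min\{\eta/\sqrt h,\sqrt{\eta/(1-h)}\}$.

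The matrix $\lambda^{-1/2}(\I-\ug\ug^H)\Z$ has norm at most one and annihilates $\y^H$. Therefore $\|\q\|^2\le1-h$, and $E[\q\q^H/h]\preceq\I-\ug\ug^H$, the expectation being over the draw. We obtain
\begin{equation}\label{eq:vb}
\ug^H\vg\ge0,\qquad\|\vg\|\le\eta+\sqrt\eta,\qquad E[\vg\vg^H]\preceq2\eta^2\I .
\end{equation}
Let $\G_s$ be the product of the first $s$ corrections. After $s$ steps, the sample consists of the surviving input columns multiplied by $\G_s$.

(b) The law follows from (a). By \eqref{eq:vb}, each correction and its inverse have norm at most $1+\eta+\sqrt\eta$. So $\|\G_s^{\pm1}\|\le B$ for some $B$ depending only on $N$. Run the algorithm on a $k$-corruption of a sample $\Z$ in general position, and let $x_0=B^2\|\Z\Z^H\|$. At least $N-2k\ge m$ uncorrupted columns survive, which bounds the smallest eigenvalue of $\Mh$ from below.

Let $x>x_0$ and suppose $\|\Mh\|>x$. Then $\lambda>x$ at every step. Moreover an outlier has survived, so one of the $k$ draws picked an uncorrupted column. At a step where $\lambda>x$, such a draw has conditional probability at most $x_0/x$. Thus $P(\|\Mh\|>x)\le kx_0/x$ for all corruptions, which proves tightness.

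(c) For Gaussian data, apply (a) conditionally on the second half. The filtered first half is then Gaussian and independent of the second half. Applying (a) again, conditionally on the filtered first half, gives the law.

For the error bound, consider one half, filtered with a pilot at distance $\delta_0$ from $\Lam$. Work in the coordinates where the pilot is $\I$. For small $c$,
\[
k/K\le\Delta,\qquad (K+\sqrt{Km})\log N/N\le C\Delta .
\]
Apply \eqref{eq:stable} to this half before corruption, with $K$ in place of $k$ and $t=6$. With probability at least $0.99$, for every set $J$ omitting at most $2K$ of its columns, the eigenvalues of $\W_J/(N/2-K)$ lie between $e^{-\delta_0-C\Delta}$ and $e^{\delta_0+C\Delta}$.

Write $\G_s-\I=\sum_{l\le s}\vg_l\ug_l^H\G_{l-1}$, and stop this sum when $\|\G_s\|$ first exceeds $2$. By \eqref{eq:vb}, its predictable part has norm at most $CK\log N/N$. Its martingale part has expected squared Frobenius norm at most $CKm(\log N/N)^2$. By Doob's inequality, with probability at least $0.99$ the stopped sum has norm at most $C\Delta<1$ throughout. On this event no stopping occurs, and $\max_s\|\G_s-\I\|\le C\Delta$. The surviving uncorrupted columns then show that the SCM of the output is $\succeq e^{-\delta_0-C\Delta}\I$.

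Let $p_s$ be the conditional probability of drawing an outlier at step $s$. Then $E\sum_sp_s\le k$. With probability at least $0.99$, some step has $p_s\le100k/K$. At that step, $(1-p_s)\lambda$ is the energy of the uncorrupted columns along $\ug$, which is at most $\|\G_{s-1}\|^2(N/2-K)e^{\delta_0+C\Delta}$. Since $\lambda$ never increases, the SCM of the output is $\preceq e^{\delta_0+C\Delta}\I$.

The filtered half thus has error at most $2\delta_0+C\Delta$, with probability at least $0.97$. Applying this to the two halves in turn, and averaging their SCMs, proves (c).
\end{IEEEproof}

\subsection{Extension to an unknown mean}
\begin{Thm}\label{thm:mean}
Let $N\ge2k+m+1$ and $n=N-k$. There is a non-randomized, permutation invariant estimator $(\widehat\tg,\Mh)$, equivariant under all invertible affine maps, with the following properties.
\begin{itemize}
\item[(a)] For independent $\NN(\tg,\Lam)$ data, $\widehat\tg\sim\NN(\tg,\Lam/n)$ and $\Mh\sim\WW(n-1,\Lam)$, and the two are independent.
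\item[(b)] If no $m+1$ columns of $\Z$ lie on an affine hyperplane, then $\widehat\tg$, $\Mh$ and $\Mh^{-1}$ are bounded over all $k$-corruptions of $\Z$.
\end{itemize}
No estimator satisfies (b) together with (a) for a larger $n$.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:mean}.
\end{IEEEproof}

For the largest admissible $k$, the breakdown point is $\lfloor(N-m+1)/2\rfloor/N$, which is the upper bound of \cite{Davies}. Student and Hotelling statistics built on this estimator have exactly their classical laws for $N-k$ observations. The robust statistics of \cite{Tukey,Willems} have such laws only approximately.

\section{Applications}\label{sec:appl}
We return to the two examples of \cite{Mahot}, with complex data. Here $\Mh$ is the estimator of Theorem \ref{thm:main} or of Theorem \ref{thm:algo}(b).

\subsection{Direction finding with the MUSIC method}
For every measurable function $H$ and Gaussian data, $H(\Mh)$ has the law of $H(\W_{[n]})$. Neither smoothness nor homogeneity of $H$ is needed. With Gaussian sources and noise, MUSIC applied to $\Mh$ has therefore exactly the error distribution of MUSIC applied to the SCM of $N-k$ snapshots. This includes the probability of resolving close sources and the behaviour at low signal-to-noise ratio, which a central limit theorem does not describe. In the other direction, Theorem \ref{thm:main}(c) shows that the rule of $N/\sigma_1$ degrees of freedom cannot be exact for an estimator that resists more than $N(1-1/\sigma_1)$ outliers.

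\subsection{Adaptive detection with the ANMF test}
For a steering vector $\p$ and a test vector $\y$ independent of the training data, the Adaptive Normalized Matched Filter (ANMF) statistic is
\[
T(\M)=\frac{|\p^H\M^{-1}\y|^2}{(\p^H\M^{-1}\p)(\y^H\M^{-1}\y)} .
\]
Let $m\ge2$. In Gaussian noise, the false alarm probability of the test $T(\Mh)>x$ is given exactly by the formula known for the SCM \cite{Kraut}:
\[
\Pi_n(x)=(1-x)^{n-m+1}\,{}_2F_1(n-m+2,\,n-m+1;\,n+1;\,x),\qquad n=N-k .
\]
Likewise, the signal-to-noise loss of the filter $\Mh^{-1}\p$ has exactly the $\mathrm{Beta}(n-m+2,m-1)$ law of \cite{RMB}.

For the estimator of Theorem \ref{thm:main}, false alarms remain controlled when outliers are present. Indeed, $1-T(\M)$ is the minimum over $\alpha$ of $(\y-\alpha\p)^H\M^{-1}(\y-\alpha\p)/\y^H\M^{-1}\y$. It changes by a factor of at most $e^{2\delta}$ when $\M$ moves by $\delta$ in the metric $d$. Under the conditions of Theorem \ref{thm:rate}, let $\delta$ be the right side of \eqref{eq:track}. For any $k$ corrupted training samples, the false alarm probability is then at most
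\[
\Pi_N\big(\max\{0,\,1-e^{2\delta}(1-x)\}\big)+4e^{-t}.
\]

\section{Conclusion}\label{sec:concl}
A covariance estimator can be exactly Wishart for Gaussian data and still resist $k$ outliers. The least possible cost is $k$ degrees of freedom, as if the positions of the outliers were known beforehand. This holds in every dimension, up to the maximal equivariant breakdown point, and with a known or unknown mean. For a known mean we have also found the optimal error of such estimators and given an explicit algorithm.

The exact laws concern Gaussian data. For other elliptical distributions, the deterministic bound \eqref{eq:det} still holds, but no exact law is claimed. We leave open whether the rate \eqref{eq:rate} can be reached in polynomial time by an exactly Wishart estimator, and whether giving up more degrees of freedom removes its logarithm.

\appendices
\section{Proof of Lemma \ref{lem:iso}}\label{app:iso}

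\subsection{Strong log-concavity}
Put $s_i=\sqrt{\xi_i}$, and let $\gamma$ be the law of $\s$. By \eqref{eq:jacobi}, it has density $e^{-U}$ on the convex set $s_1>\dots>s_p>0$, where, up to a constant,
\[
-U=\sum_i\Big[-as_i^2+(b-\tfrac12)g(2\log s_i)+\tfrac12f(s_i^2)\Big]
+\beta\sum_{i<j}\Big[-s_j^2+g\big(\log(s_i-s_j)+\log(s_i+s_j)\big)\Big].
\]
Here $g(x)=\log(1-e^{-e^x})$ and $f(y)=\log\big(y/(1-e^{-y})\big)$.

With $y=e^x$, the derivative $g'(x)=y/(e^y-1)$ is positive and decreasing. So $g$ is increasing and concave. As $b\ge1/2$, every term containing $g$ is concave in $\s$. Next, $f''(y)=-y^{-2}+(2\sinh(y/2))^{-2}<0$ and $f'(0^+)=1/2$. The second derivative of $\frac12f(s^2)$ is thus $f'(s^2)+2s^2f''(s^2)\le1/2$. Since $a\ge1/2$,
\[
\nabla^2U\succeq(2a-\tfrac12)\I\succeq a\I .
\]

Let $\s^0$ minimize the lower semicontinuous extension of $U$, and put $D=\|\s-\s^0\|$ and $s_*=\|\s^0\|_\infty$. Along each ray from $\s^0$, the function $U-aD^2/2$ is convex and is smallest at $\s^0$. Hence
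\begin{equation}\label{eq:ray}
U-aD^2/2\ \text{ is nondecreasing along rays from }\s^0 .
\end{equation}
In polar coordinates, this shows that $aD^2$ is stochastically smaller than a $\chi^2_p$ variable. So $P(D^2\le2p/a)\ge1/2$.

With $\Y=(\z_{n+1},\dots,\z_N)$, we have
\[
\xi_1=\log\big(1+\|\Y^H\W_{[n]}^{-1}\Y\|\big)\le\log\big(1+\|\Y^H\W_{[n-k]}^{-1}\Y\|\big).
\]
The right side has the law of $d(\W_{[n-k]},\W_{[n]})$, which is at most $\phi([n])$. Thus $P(s_1^2\le\rho)\ge3/4$. The two events intersect, so $s_*\le\sqrt\rho+\sqrt{2p/a}$. With $D_0^2=8(p+\ell)/a$, it follows that
\begin{equation}\label{eq:r}
s_*^2+4D_0^2\le2\rho+36(p+\ell)/a=r .
\end{equation}

\subsection{Enlargement of a set}
Express $A$ in the variable $\s$. Split it into $A_1=A\cap\{D\le D_0\}$ and $A_2=A\cap\{D>D_0\}$. One of these has measure at least $\mu(A)/2$. Recall that $e^\ell=2L$.

Suppose first that $\gamma(A_1)\ge\mu(A)/2$. Let $\delta=(\sqrt{2\ell}+1)/\sqrt a\le D_0$ and $x=\Phi^{-1}(\gamma(A_1))$. By \eqref{eq:iso}, the Euclidean $\delta$-neighbourhood of $A_1$ has measure at least $\Phi(x+\sqrt{2\ell}+1)$. If $x+\sqrt{2\ell}\ge0$, this exceeds $3/4$. Otherwise, comparing normal densities gives $\Phi(x+\sqrt{2\ell})\ge e^\ell\Phi(x)\ge L\mu(A)$. Moving a point of $A_1$ by at most $\delta$ changes each $s_i^2$ by at most
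\[
\delta(2s_*+2D_0+\delta)\le2s_*D_0+3D_0^2\le r,
\]
by \eqref{eq:r}. So this neighbourhood corresponds to a subset of $A^r$, and (H3) holds.

Suppose now that $\gamma(A_2)\ge\mu(A)/2$. A step of fixed length in $\s$ could move $\xig$ arbitrarily far, so we use a shorter, radial one. Let $\kappa=4\ell/a\le D_0^2/2$, and on $\{D>D_0\}$ define
\[
\Theta(\s)=\s^0+\sqrt{1-\kappa/D^2}\;(\s-\s^0).
\]
This map is injective, takes values in the domain of $U$, and lowers $D^2$ by $\kappa$. By \eqref{eq:ray}, the density at $\Theta(\s)$ is at least $e^{a\kappa/2}=e^{2\ell}$ times the density at $\s$. The Jacobian is
\[
(1-\kappa/D^2)^{p/2-1}\ge e^{-p\kappa/D^2}\ge e^{-\ell/2}.
\]
Hence $\gamma(\Theta(A_2))\ge e^\ell\gamma(A_2)\ge L\mu(A)$. Finally $\|\Theta(\s)-\s\|\le\kappa/D$, so each $s_i^2$ changes by at most
\[
\frac\kappa D\cdot2(s_*+D)\le s_*D_0+D_0^2\le r .
\]
Thus (H3) holds in this case too.\hfill$\blacksquare$

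\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

\subsection{The trimming rule}
Identify a pair $(\tg,\M)$, where $\M\succ0$, with the matrix
\[
\begin{pmatrix}\M+n\tg\tg^H&n\tg\\ n\tg^H&n\end{pmatrix}.
\]
With the metric $d$, the pairs form a complete separable space on which invertible affine maps act by isometries. We have
\begin{equation}\label{eq:dm}
d\big((\tg,\M),(\tg',\M')\big)\le d(\M,\M')+\sqrt n\,\|\M^{-1/2}(\tg-\tg')\| .
\end{equation}
Indeed, changing $\tg$ alone moves the pair by the distance $x$ for which $2\sinh(x/2)$ equals the last term. Changing $\M$ alone moves it by $d(\M,\M')$.

Let $\bar\z_I$ and $\C_I$ be the mean and the centered sum of outer products of the columns in $I$. For $|I|=n$, the pair $(\bar\z_I,\C_I)$ is identified with the matrix $\W_I$ of the augmented vectors $\binom{\z_i}{1}$. Apply the trimming rule of Section \ref{sec:main} to these vectors. When some $\phi(I)$ is finite, it gives an equivariant pair $x_0$ satisfying \eqref{eq:base}. When none is finite, we output the full-sample pair $(\bar\z,\C)$. Under the hypothesis of (b), $\phi(I)$ is finite for uncorrupted $I$, because $n-k\ge m+1$.

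Choose affine coordinates in which $(\bar\z,\C)=(\mathbf 0,\I)$. They are unique up to a unitary map. So each pair defines a point of the space $\mathcal X$ of unitary orbits of pairs, which we equip with the quotient metric. For Gaussian data, let $\mu$ and $\nu$ be the laws in $\mathcal X$ of $(\bar\z_{[n]},\C_{[n]})$ and of $x_0$. Then (H1) holds as before. So does (H2), with $\rho$ the upper quartile of the new $\phi([n])$. This is because that affine invariant statistic is independent of $(\bar\z_{[n]},\C_{[n]},\z_{n+1},\dots,\z_N)$.

\subsection{Verification of (H3)}
Take standard Gaussian data. The analysis of variance decomposition gives
\[
\C=\C_{[n]}+\Y\Y^H,\qquad \bar\z-\bar\z_{[n]}=\sqrt{k/(nN)}\;\Y\e_1,
\]
where $\Y$ is an $m\times k$ standard Gaussian matrix independent of $\C_{[n]}$. By the singular value decomposition of $\C^{-1/2}\Y$, a point with law $\mu$ has the representative
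\[
\M=\diag(e^{-\xig}),\qquad t_i=\sqrt{k/(nN)}\,\sqrt{1-e^{-\xi_i}}\;w_i\ \ (i\le p),\qquad t_i=0\ \ (i>p).
\]
Here $\xig$ follows \eqref{eq:jacobi} with $n-1$ in place of $n$. The $w_i$ are the moduli of the first coordinates of the right singular vectors, so $\|\w\|\le1$. By the right unitary invariance of $\Y$, the vector $\w$ is independent of $\xig$.

Use the notation of Appendix \ref{app:iso} for this law of $\xig$, with $r=s_*^2+4D_0^2$. By \eqref{eq:dm}, changing $\xig$ by at most $r$ in sup norm, with $\w$ fixed, moves the pair by at most $r+e^{r/2}$. Changing $\w$ arbitrarily, with $\xig$ fixed, moves it by at most $2e^{\xi_1/2}$. When $D\le D_0$, this is at most $2e^r$.

Pull a closed set $A\subset\mathcal X$ back to the variables $(\s,\w)$, and split it according to whether $D\le D_0$. On the part where $D>D_0$, apply $\Theta$ to $\s$ and leave $\w$ fixed. On the other part, first let $\w$ vary freely, which can only increase the measure, and then apply \eqref{eq:iso} to $\s$. The measure estimates of Appendix \ref{app:iso} are unchanged. So (H3) holds with the finite radius $r+3e^r$.

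\subsection{End of proof}
Lemma \ref{lem:transport} gives a map $\tau$ on $\mathcal X$ which sends $\nu$ to $\mu$ and moves points by at most some $R<\infty$. For almost every sample, the standardized columns have distinct norms and any $m$ of them are linearly independent. For such a sample, order the columns by decreasing norm. Fix the unitary freedom by requiring the first $m$ of them to form an upper triangular matrix with positive diagonal. In these canonical coordinates, replace $x_0$ by a nearest point of the compact orbit $\tau([x_0])$, selected in a Borel way. Then return to the original coordinates. For the remaining samples, which form an invariant null set, keep $x_0$.

The result is equivariant, permutation invariant and within distance $R$ of $x_0$, which proves (b). For standard Gaussian data, the standardized sample $(\C^{-1/2}(\z_i-\bar\z))_i$ is independent of $(\bar\z,\C)$ and has a unitarily invariant law. The law of an equivariant estimator is therefore determined by the law of its orbit in $\mathcal X$. That law is $\mu$, so the estimator is distributed as $(\bar\z_{[n]},\C_{[n]})$. This proves (a).

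Finally, suppose that (b) holds, and that (a) holds with $n'$ in place of $n$. Under $P_\sigma$, the probability that the pair lies in a fixed compact set is $O(\sigma^{-\beta}\sigma^{-\beta(n'-1)})$. As in the proof of Theorem \ref{thm:main}(c), for some compact set it is at least $\sigma^{-\beta n}/2$ for all integers $\sigma\ge1$. Hence $n'\le n$.\hfill$\blacksquare$

\end{document}
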